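# Token Collapse Under Grey-box Extraction: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. (2024) state that an infinitely deep residual attention model with bounded weights has a transition layer: replacing an earlier layer by a generic one makes all output tokens identical on every input, while replacing a later layer need not. We show that this theorem is false as stated, so it has no proof at full strength. We then prove a corrected theorem for the same model by a short argument on nested convex hulls. Collapse occurs at every positive relative depth, and for all recovered weights, whenever the victim's rescaled tokens have a nonzero limit. This condition holds for almost every input if the token count is at most the feature dimension, or is large relative to the weight bound. On an explicit antipodal input, collapse never occurs. Finally, for every weight bound, we construct one victim and one four-token input for which a sharp transition layer does exist.

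## 1. Introduction

A grey-box language model keeps some layers private and publishes the others, and its owner must decide which layers to hide. Huang et al. (2024) argue for early layers. Their Theorem 1 asserts that there is a critical relative depth $\alpha^*$. If the adversary has to reconstruct a layer below that depth, the resulting model almost surely gives every token the same feature vector.

A two-token calculation contradicts this assertion. If the tokens are $x$ and $-x$, every layer of their model multiplies both by the same positive number, whatever its weights. The normalized output equals the normalized input, wherever the private layer sits. This raises a question:

> *On which inputs does the recovered model collapse, and when does the depth of the private layer matter?*

We approach it by dividing each layer by two. The layer then becomes an averaging operation, so the convex hulls of the tokens are nested. With bounded weights they shrink to a point $c(\mathbf X)$, and a recovered layer cannot move a token out of the current hull.

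Our contributions are as follows. (1) We disprove the printed theorem. (2) We prove its collapse statement for inputs with $c(\mathbf X)\ne0$, and its non-collapse statement for domains containing an antipodal input. Both hold at every positive relative depth, with no exceptional recovered weights. The proof uses no eigenvectors, measure theory or outside results. (3) Separately, we show that inputs with $c(\mathbf X)=0$ form a null set in two regimes of the token count, that they can contain an open set outside those regimes, and that a particular victim can have a true transition on one of them.

## 2. Preliminaries

### 2.1. Security Threat: Recovery of One Private Layer

**Grey-box model.** An input is a nonzero matrix $\mathbf X\in\mathbb R^{n\times d}$ whose $n\ge2$ rows are the tokens. A layer with weights $K,Q\in\mathbb R^{d\times d_Q}$ is

$$
\varphi(\mathbf X)=\big(I+A(\mathbf X)\big)\mathbf X,\qquad
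A(\mathbf X)=\operatorname{softmax}\!\Big(\frac{\mathbf XM\mathbf X^\top}{\|\mathbf X\|^2}\Big),\qquad
M=\frac{QK^\top}{\sqrt{d_Q}}.
$$

Softmax acts on rows, and $\|\cdot\|$ may be either the spectral or the Frobenius norm. A *victim* is a sequence of layers $\varphi_i$ with $\|K_i\|,\|Q_i\|\le D$. We write $b=D^2/\sqrt{d_Q}$, let $\mathbf 1$ be the all-ones column, and put $J=\mathbf 1\mathbf 1^\top/n$.

**Recovered model.** For $\alpha\in(0,1]$, let $\hat f_L$ consist of the first $L$ victim layers, with the weights of layer $k=\lceil\alpha L\rceil$ replaced by $(\hat K,\hat Q)$. Set

$$
\hat f_\infty(\mathbf X)=\lim_{L\to\infty}\hat f_L(\mathbf X)/\|\hat f_L(\mathbf X)\|_F .
$$

The recovered model *collapses* on $\mathbf X$ if this limit exists and has identical rows.

### 2.2. Problem Formulation

Theorem 1 of Huang et al. concerns an arbitrary countable domain $\mathcal X$ of nonzero inputs. It asserts that some $\alpha^*\in(0,1)$, depending on $D$, has two properties.

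- **(H1)** For $\alpha<\alpha^*$, there are null sets $\mathcal K,\mathcal Q$ such that collapse occurs for all victims, all $\hat K\notin\mathcal K$ and $\hat Q\notin\mathcal Q$, and all $\mathbf X\in\mathcal X$.
- **(H2)** For $\alpha>\alpha^*$, there is a victim such that each choice of $(\hat K,\hat Q)$ leaves some $\mathbf X\in\mathcal X$ whose limiting rows are not all equal.

We look for hypotheses on the inputs under which these conclusions are true.

## 3. Methodology

### 3.1. Collapse in Infinitely Deep Transformers

**Model Overview.** Let $\mathbf X_j=2^{-j}\varphi_j\circ\cdots\circ\varphi_1(\mathbf X)$ be the rescaled state of the victim. Call $\mathbf X$ *unbalanced* if no combination of its rows with strictly positive coefficients is zero. Examples are matrices with linearly independent rows, and matrices with a nonzero, nonnegative column. Call $\mathbf X$ *antipodal* if its rows are $x,-x,0,\dots,0$ with $x\ne0$.

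**Theorem 1.** *For every $D>0$, every victim and every $\mathbf X\neq0$, there is a row vector $c(\mathbf X)$ with $\mathbf X_j\to\mathbf 1c(\mathbf X)$. The following hold for every $\alpha\in(0,1]$ and all recovered weights, which may depend on $L$ and need not be bounded.*

*(1) If $c(\mathbf X)\ne0$, then*

$$
\hat f_\infty(\mathbf X)=\mathbf 1c(\mathbf X)/\|\mathbf 1c(\mathbf X)\|_F,
$$

*which has identical rows. Every unbalanced input has $c(\mathbf X)\ne0$, whatever the victim.*

*(2) If $\mathbf X$ is antipodal, then $\hat f_\infty(\mathbf X)=\mathbf X/\|\mathbf X\|_F$, whose rows are not all equal.*

**Remark 1:** The proof is in Appendix B. Part (1) gives (H1), with $\mathcal K=\mathcal Q=\emptyset$, on every domain of unbalanced inputs, countable or not. Part (2) gives (H2), for every victim, on every domain containing an antipodal input. The original argument for (H2) also chooses a special input, without checking that it belongs to $\mathcal X$.

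**Remark 2:** The condition $c(\mathbf X)\ne0$ is necessary for collapse to hold for all recovered weights. If $c(\mathbf X)=0$, the origin lies in the convex hull of the rows of every $\mathbf X_j$ (Appendix B.3). This property survives normalization and limits, and a nonzero matrix with identical rows does not have it. So an adversary who recovers the exact weights for each $L$ sees no collapse.

**Remark 3:** The limit in part (1) is also the normalized limit of the victim itself. On these inputs, collapse is caused by depth and is not evidence that hiding a layer protects the model.

### 3.2. The Hypothesis on the Input

For a fixed victim, let $Z=\{\mathbf X\neq0:c(\mathbf X)=0\}$ be the set that part (1) excludes.

**Proposition 1.** *If $n\le d$, then $Z$ lies in a Lebesgue null set that is independent of the victim. If $n\ge225\,b^2e^{4b}$, then $Z$ is null for each victim.*

The proof is in Appendix C.1.

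## 4. Examples

### 4.1. Counterexamples

**Corollary 1.** *Theorem 1 of Huang et al. (2024) is false for every $n\ge2$, $d,d_Q\ge1$ and $D>0$. Each of its two statements fails on some one-point domain.*

*Proof.* If $\mathcal X$ consists of an antipodal input, Theorem 1(2) contradicts (H1) at every $\alpha>0$. If $\mathcal X$ consists of an unbalanced input, Theorem 1(1) contradicts (H2) at every $\alpha>0$. □

**The original argument.** Lemma 2 of Huang et al. says that each layer doubles the absolute column sums of its input. This would hold for doubly stochastic attention, but softmax normalizes only the rows. For $\mathbf X=(2,-1,-1)^\top$ and $M\to-\infty$, the input has sum $0$ while the output sum tends to $3$. Their Appendix B.3 also asserts that an output column has sum zero only for a null set of recovered weights. On an antipodal input this happens for all weights.

**The rank formulation.** A later version (Huang et al., arXiv:2410.11182) replaces identical rows by rank one. That statement fails too. Take $n=4$, $d\ge2$, rows $e_1,-e_1,e_2,-e_2$, and a victim with zero weights. Each victim layer is $Y\mapsto Y+JY$, which fixes matrices with zero column sums. The recovered layer commutes with negation and with row permutations, so its output again consists of opposite pairs of rows. It preserves rank by Appendix B.1. Hence the limit has rank two for all $\alpha,\hat K,\hat Q$.

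Discarding a null set of inputs does not repair (H1) in general.

**Proposition 2.** *Let $n=3$ and $d=d_Q=1$. For some $D$ there are a victim and a nonempty open set of inputs on which $\hat f_\infty(\mathbf X)=(1,-1,0)^\top/\sqrt2$, for every $\alpha\in(0,1]$ and every fixed $(\hat K,\hat Q)$.*

The proof is in Appendix C.2. By Theorem 1(1), this open set lies in $Z$.

### 4.2. Existence of a Transition Layer

By Theorem 1, the limit can depend on $\alpha$ only for inputs in $Z$. For a suitable victim and input, it does.

**Theorem 2.** *Let $n=4$, $d,d_Q\ge1$ and $D>0$. There are a victim, an input $\mathbf X$, a number $\alpha^*\in(0,1)$ depending only on $b$, and a null set $\mathcal N$ of pairs $(\hat K,\hat Q)$ with the following properties. The recovered pair is held fixed as $L\to\infty$.*

*(1) If $0<\alpha<\alpha^*$ and $(\hat K,\hat Q)\notin\mathcal N$, then $\hat f_\infty(\mathbf X)$ exists and has identical rows.*

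*(2) If $\alpha^*<\alpha\le1$, then for every $(\hat K,\hat Q)$ the limit $\hat f_\infty(\mathbf X)$ exists and its rows are not all equal.*

The proof, in Appendix C.3, uses Hartman's linearization theorem. The victim carries the input toward a saddle point, and the recovered layer pushes it off the stable curve. A later push is smaller and has less time to grow.

## 5. Conclusion

The printed transition theorem is false. In its model, every input with $c(\mathbf X)\ne0$ collapses at every positive relative depth, and antipodal inputs never do. A sharp transition exists for a specially chosen victim and input. We have not classified all inputs with $c(\mathbf X)=0$, and our results do not bear on the finite-depth experiments of Huang et al.

## A. Related Work

### A.1. Rank Collapse

Dong et al. (2021) established rank collapse for pure attention. The closest precedent for Theorem 1(1) is Wu et al. (2024). They derive exponential contraction from bounded query and key weights. In a model with LayerNorm, they also prove collapse for full-rank inputs with $n\le d$, using separation from the origin.

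Rescaling tokens and following their shrinking convex hull appears in Geshkovski et al. (2023). Our Lemma 1 is the classical Doeblin contraction, which Biccari et al. (2026) apply to the matrices $(I+A)/2$ of attention rollout. None of these ideas is ours. We use them to show that the hull before the private layer controls the whole recovered model.

### A.2. Non-collapsing States

Wu et al. (2024) construct non-collapsing inputs of positive measure using suitable value matrices. Altafini (2026) studies antipodal equilibria under tokenwise normalization and finds that some are locally stable. Our examples concern the different model of Section 2. The cone estimate in Appendix C.1 and the saddle passage in Appendix C.3 are standard techniques of hyperbolic dynamics. We know of no earlier correction of the theorem of Huang et al.

## B. Proof of Theorem 1

### B.1. Model Overview

For arbitrary weights, $A$ is positive and row-stochastic. If $Av=-v$ and $|v_i|$ is maximal, positivity forces $v_j=-v_i$ for every $j$, including $j=i$. Thus $v=0$, so $I+A$ is invertible and no state is ever zero.

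Since $\varphi(tY)=t\varphi(Y)$ for $t\neq0$, we may replace each layer by $\psi=\varphi/2$ without changing normalized outputs. Let $C(Y)$ denote the convex hull of the rows of $Y$.

### B.2. Bounds on the Convex Hull

**Lemma 1.** *Every layer satisfies $C(\psi(Y))\subseteq C(Y)$. With $\delta=e^{-2b}/2$, every victim layer also satisfies*

$$
\operatorname{diam}C(\psi(Y))\le(1-\delta)\operatorname{diam}C(Y).
$$

*Proof.* We have $\psi(Y)=PY$, where $P=(I+A)/2$ is row-stochastic. This gives the inclusion.

Each row of $Y$ has length at most $\|Y\|$, so the scores of a victim layer lie in $[-b,b]$. Hence $P_{ij}\ge\delta/n$, and $P=\delta J+(1-\delta)R$ with $R$ row-stochastic. Writing $\bar y$ for the mean row, we get $C(PY)\subseteq\delta\bar y+(1-\delta)C(Y)$. □

### B.3. Proof of Theorem 1

By Lemma 1, the compact sets $C(\mathbf X_j)$ are nested and their diameters tend to zero. Their intersection is a single point $c=c(\mathbf X)$, and $\mathbf X_j\to\mathbf 1c$.

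**(1)** The recovered model agrees with the victim through layer $k-1$. By the inclusion in Lemma 1, every row of $2^{-L}\hat f_L(\mathbf X)$ lies in $C(\mathbf X_{k-1})$. That set also contains $c$, so each such row is within

$$
(1-\delta)^{k-1}\operatorname{diam}C(\mathbf X) \tag{1}
$$

of $c$. Since $k=\lceil\alpha L\rceil\to\infty$, we obtain $2^{-L}\hat f_L(\mathbf X)\to\mathbf 1c$. If $c\ne0$, normalizing gives the claim.

The rows of $\mathbf X_1$ are strictly positive combinations of the rows of $\mathbf X$, and hence so is $c\in C(\mathbf X_1)$. Thus $c\ne0$ for unbalanced inputs.

**(2)** Write $\mathbf X=ux$ with $u=(1,-1,0,\dots,0)^\top$. For any weights, the score matrix is $s\,uu^\top$ for some real $s$. Therefore

$$
Au=\mu(s)u,\qquad \mu(s)=\frac{2\sinh s}{2\cosh s+n-2}\in(-1,1). \tag{2}
$$

Each layer multiplies an antipodal matrix by $1+\mu(s)>0$, so its normalization never changes. □

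## C. Proofs of the Supplementary Results

Theorem 1 and Corollary 1 do not depend on this appendix.

### C.1. Proof of Proposition 1

If $n\le d$, almost every input has independent rows and is therefore unbalanced. In the second case, $\gamma:=be^{2b}/\sqrt n\le1/15$.

**A Lipschitz bound.** On $[-b,b]^n$, the softmax Jacobian $\operatorname{diag}(p)-pp^\top$ has spectral norm at most $\max_jp_j\le e^{2b}/n$. For $U=Y/\|Y\|$ and $U'=Y'/\|Y'\|$, we have

$$
\|UMU^\top\|_F\le\sqrt n\,b,\qquad
\|UMU^\top-U'MU'^\top\|_F\le2\sqrt n\,b\,\|U-U'\|,
$$

and $\|U-U'\|\le2\|Y-Y'\|/\|Y'\|$. Consequently

$$
\|A(Y)-J\|_F\le\gamma,\qquad \|A(Y)-A(Y')\|_F\le4\gamma\|Y-Y'\|/\|Y'\|.
$$

Write $\varphi(Y)=Y+JY+E(Y)$, where $E(Y)=(A(Y)-J)Y$. The last two bounds give

$$
\|E(Y)-E(Y')\|_F\le5\gamma\|Y-Y'\|_F\le\tfrac13\|Y-Y'\|_F .
$$

**Shifted inputs separate quickly.** Put $m(H)=\|JH\|_F$ and $r(H)=\|(I-J)H\|_F$. A layer maps the difference $H$ of two states to $H'=H+JH+\Delta$, where

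$$
m(\Delta)+r(\Delta)\le\sqrt2\,\|\Delta\|_F\le\tfrac12\big(m(H)+r(H)\big).
$$

It follows that $m(H')-r(H')\ge\frac32\big(m(H)-r(H)\big)$. If two inputs differ by $\mathbf 1v\neq0$, the difference of their unscaled states after $j$ layers therefore has $m\ge(3/2)^j\|\mathbf 1v\|_F$.

**Inputs in $Z$ grow slowly.** Since $E(Y)=(A(Y)-J)(I-J)Y$, each layer multiplies $r$ by at most $1+\gamma$. For an input in $Z$, every state $Y$ has $0\in C(Y)$. Its mean row then has length at most $r(Y)$, so $m(Y)\le\sqrt n\,r(Y)$. After $j$ layers, this is $O((16/15)^j)$.

These two rates show that each affine space $\{\mathbf X+\mathbf 1v:v\in\mathbb R^d\}$ meets $Z$ at most once. The set $Z$ is Borel, because $c$ is a pointwise limit of continuous maps. By Fubini's theorem it is null. □

### C.2. Proof of Proposition 2

Let $u=(1,-1,0)^\top$ and parametrize a layer by $s=KQ/2$. Represent the rays near $u$ by $u+h$, where $h=(p,p,q)^\top\perp u$. By (2), each layer induces a smooth map $T_s$ of $(p,q)$ near $0$, and $T_s(0)=0$.

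The squared norm is stationary in the directions $h$. Differentiating softmax therefore gives

$$
(D\varphi(u)h)_i=h_i+\mathbb E_i[h]+sh_i\operatorname{Var}_i(u)+su_i\operatorname{Cov}_i(u,h),
$$

where moments are taken under row $i$ of $A(u)$. Put

$$
w=\frac1{1+2\cosh s},\qquad \mu=2w\sinh s,\qquad V=1-w-\mu^2,\qquad g=w(1-s\mu).
$$

Then $DT_s(0)=B(s)/(1+\mu)$, where

$$
B(s)=\begin{pmatrix}2+sV-g&g\\ 2/3&(4+2s)/3\end{pmatrix}.
$$

As $|s|\to\infty$, both $sV$ and $g$ tend to zero exponentially. Since $\det B(0)=2$ and $\det B(s)\to-\infty$ as $s\to-\infty$, some $s_0<0$ has $\det B(s_0)=0$. Moreover $s_0\ne-2$, because $\mu(2)>1/2$ implies $g(-2)\ne0$. Thus

$$
\operatorname{tr}\big(B(s_0)B(s)\big)=\tfrac29(4+2s_0)s+O(1)
$$

takes both signs, and vanishes at some $s_1$.

Both $B(s_0)B(s_1)$ and $B(s_1)B(s_0)$ have zero trace and determinant, so their squares vanish. Let the victim alternate between $s_0$ and $s_1$, with $D=\max_i\sqrt{2|s_i|}$. Any four consecutive victim layers have derivative zero at $0$, and so halve distances to $0$ in a small ball. Hence there are $r,C_0>0$ such that any $t$ consecutive victim layers send each $|h|<r$ to a point of norm at most $C_02^{-t/4}|h|$.

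Start from any such $h$. The state entering the private layer tends to $0$ as $L\to\infty$. So does the state leaving it, since that layer is continuous and fixes $0$. The remaining layers enlarge its norm by at most $C_0$. The normalized output therefore tends to $u/\sqrt2$ on the open cone over this ball. □

### C.3. Proof of Theorem 2

We use the following result of Hartman (1960). *If a $C^2$ local diffeomorphism of the plane fixes $0$ and has eigenvalues $0<\lambda<1<\rho$ there, then in suitable $C^1$ coordinates near $0$ it is $(\xi,\eta)\mapsto(\rho\xi,\lambda\eta)$.*

**Reduction to the plane.** Consider matrices whose only nonzero column is the first. Every layer preserves this class and acts on it only through $\sigma=M_{11}/4$. Take the first column to be a positive multiple of

$$
x=(m+1+\varepsilon,\ m+1-\varepsilon,\ m-1,\ m-1)^\top,\qquad y=\varepsilon^2 .
$$

A layer sends $x_i$ to $x_i'=x_i+a(\tau x_i)$, where $\tau=\sigma/(1+m^2+y/2)$ and

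$$
\begin{aligned}
a(t)&=m+\frac{d}{dt}\log\big(e^t\cosh(t\varepsilon)+e^{-t}\big)\\
&=m+\tanh t+y\,\frac{d}{dt}\frac{t^2(1+\tanh t)}4+O(y^2).
\end{aligned}
$$

With $x_+=(x_1'+x_2')/2$, the new coordinates are

$$
m'=\frac{x_++x_3'}{x_+-x_3'},\qquad \varepsilon'=\frac{x_1'-x_2'}{x_+-x_3'} .
$$

These are respectively even and odd in $\varepsilon$. The layer thus induces an analytic map $T_\sigma$ of $(m,y)$ near $0$ that fixes $0$ and preserves the line $y=0$. Expanding to first order gives

$$
DT_\sigma(0)=\begin{pmatrix}\rho(\sigma)&\kappa(\sigma)\\0&\lambda(\sigma)\end{pmatrix},
$$

where

$$
\rho(\sigma)=\frac{2+\sigma\operatorname{sech}^2\sigma}{1+\tanh\sigma},\qquad
\lambda(\sigma)=\Big(\frac{1+\sigma\operatorname{sech}^2\sigma}{1+\tanh\sigma}\Big)^2,
$$

$$
\kappa(\sigma)=\frac{\sigma\tanh\sigma+\sigma^2\operatorname{sech}^2\sigma\,(\frac12-\tanh\sigma)}{2(1+\tanh\sigma)} .
$$

**The victim and the input.** In every victim layer, let $K=Q$ have $(1,1)$ entry $D$ and all other entries zero. Its parameter is $s=b/4>0$. Since $s\operatorname{sech}^2s<\tanh s<1$, the numbers $\lambda=\lambda(s)$ and $\rho=\rho(s)$ satisfy $0<\lambda<1<\rho$. Define

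$$
\alpha^*=\frac{\log\rho}{\log(\rho/\lambda)},\qquad \theta=\frac{\kappa(s)}{\rho-\lambda}.
$$

Take Hartman's coordinates $(\xi,\eta)$ for $T_s$. After scaling $\xi$, its differential at $0$ is the left eigenvector $dm+\theta\,dy$. The stable curve $\xi=0$ has tangent $(-\theta,1)$ in the $(m,y)$ plane. The unstable curve $\eta=0$ is locally the line $y=0$, since that line is invariant and backward orbits on it tend to $0$.

Fix $r>0$ small enough that these descriptions hold on the box $|\xi|,|\eta|\le\rho r$, and that $m$ and $\xi$ have the same sign on $\eta=0$. Choose the input in this box, on the stable curve, with $y>0$.

**The private layer.** Let $\hat\sigma$ be its parameter. It receives the state $(0,\lambda^{k-1}\eta_0)$, where $\eta_0\ne0$. By differentiability at $0$, it returns

$$
\xi_k=\big(\omega(\hat\sigma)+o(1)\big)\lambda^k,\qquad \eta_k=O(\lambda^k),
$$

where $\omega(\sigma)$ is a nonzero constant times $\kappa(\sigma)-\theta\rho(\sigma)+\theta\lambda(\sigma)$.

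The function $\omega$ is real analytic and unbounded as $\sigma\to+\infty$, so it has countably many zeros. Since $\hat\sigma$ is a nonconstant polynomial in $(\hat K,\hat Q)$, the set $\mathcal N=\{(\hat K,\hat Q):\omega(\hat\sigma)=0\}$ is null.

**The case $\alpha>\alpha^*$.** Here $\lambda^k\rho^{L-k}\to0$. For large $L$ all later states stay in the box, and the final state tends to $0$. The first column of $\hat f_\infty(\mathbf X)$ is $(1,1,-1,-1)^\top/2$, which proves (2).

**The case $\alpha<\alpha^*$.** Suppose $\omega(\hat\sigma)>0$. The coordinate $\xi$ first enters $[r,\rho r]$ at layer

$$
\ell=k+k\,\frac{\log(1/\lambda)}{\log\rho}+O(1)=\frac{k}{\alpha^*}+O(1),
$$

so $L-\ell\to\infty$. Its companion $\eta$ is $O(\lambda^k)$. As $L\to\infty$, the states at layer $\ell$ therefore approach a compact segment of the half-line $y=0$, $m>0$.

On this half-line, the halved victim layer changes the mean from $m$ to

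$$
m+\tfrac14\big[\tanh(\tau(m+1))+\tanh(\tau(m-1))\big]\ge m .
$$

The new state is a positive multiple of another state on the half-line. By iteration, the first coordinate of $c$ is at least $m>0$ there.

Lemma 1 shows that $c$ is a locally uniform limit of continuous maps, so it is continuous. For large $L$, the representatives $x$ of the states at layer $\ell$ are thus bounded, and their values of $c$ have first coordinate bounded below by a positive constant. The remaining $L-\ell$ halved layers are the victim's, and bring every row within $O((1-\delta)^{L-\ell})$ of that value. The normalized first column tends to $\mathbf 1/2$.

If $\omega(\hat\sigma)<0$, the same argument on the half-line $m<0$ gives $-\mathbf 1/2$. The other columns are zero in both cases, which proves (1). □
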